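\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cube}{\mathsf{cube}}

\title{On Classifiers with Few Reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision of a Boolean classifier may have one sufficient reason or exponentially many.
We ask what a classifier over \(n\) features must look like if none of its decisions has
more than \(k\) sufficient reasons, of any length. For \(k=1\) it is a parity function.
For \(k=2\) it may already need exponential DNNF circuits. Even so, such classifiers behave
much like polynomials of low degree. Any two disagree on at least a \(2^{-2k^2}\) fraction
of instances, so bias cannot be rarer than this. For fixed \(k\) they have circuits of
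polynomial size, and the logarithm of their number lies between \(\Omega(n^k)\) and
\(n^{2k+o(1)}\). These restrictions end at \(k=\Theta(\sqrt n)\): after adding \(O(\sqrt n)\)
parity checks as features, every classifier has an extension with \(O(\sqrt n)\) reasons per
decision, and this number of reasons is optimal up to a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Prime implicants have become a standard way of explaining the decisions of Boolean
classifiers~\cite{SCD,INM}. Darwiche and Hirth~\cite{DH} built a theory on them, in which a
{\em sufficient reason} is a minimal part of an instance that guarantees the decision.
The number of these reasons matters in their theory. In particular, a decision is made
{\em because} of some property only when that property is its sole sufficient reason.

Consider a school that admits applicants who pass an interview (\(I\)) and have either good
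grades (\(G\)) or a strong portfolio (\(P\)). Omar passed the interview and has good grades
but a weak portfolio. He is admitted {\em because} \(I,G\). Nora has all three merits. Her
admission has two sufficient reasons, \(I,G\) and \(I,P\), so no ``because'' statement applies
to her. Still, this school never needs more than two reasons to give an applicant a complete
explanation.

Suppose we are told only that some classifier has this kind of guarantee: no decision has more
than \(k\) sufficient reasons. What have we learned about the classifier? One may expect to have
learned little. The reasons can be long and can change from one instance to the next, so the
classifier may have exponentially many prime implicants. Earlier work has shown how numerous the
reasons for a decision can be~\cite{ABB}, how to compute them~\cite{DH,DM,DJ}, and how many prime
implicants a short DNF can have~\cite{SST}. To our knowledge, the consequences of having few
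reasons for every decision have not been studied.

We show that these consequences are strong. Such a classifier is determined by its decisions
within Hamming distance \(2k^2\) of any one instance, and can be computed from them by a circuit
of size \(n^{O(k^2)}\). If it is biased at all, then at least a \(2^{-2k^2}\) fraction of its
decisions are biased, however many features it has. The quadratic dependence on \(k\) cannot be
avoided in the distance or in the fraction, since with about \(2\sqrt n\) reasons per decision a
classifier can embed an arbitrary function of almost all its features. Our most involved result
shows that the {\em number} of such classifiers is nevertheless governed by \(k\) instead of
\(k^2\). For fixed \(k\), describing one of them takes \(n^{\Theta(k)}\) bits, with an exponent
that we determine within a factor of two.

The closest work is that of Gopalan, Nisan, Servedio, Talwar and Wigderson~\cite{GNSTW} on
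functions of low sensitivity. They found a local rule that determines such a function from a
Hamming ball, and derived from it a counting bound, small circuits and interpolation from random
points. We follow their plan in Theorems~\ref{thm:distance}, \ref{thm:identify}
and~\ref{thm:circuit}. Their rule does not apply here, as one reason per decision already allows
sensitivity \(n\). Functions of bounded sensitivity also depend on boundedly many
variables~\cite{Simon}, while three reasons per decision allow degree \(n-2\) over
\(\mathbb F_2\). Moreover, counting through a Hamming ball would only give an exponent of order
\(k^2\), so our counting bound needs a different argument.

Section~\ref{sec:free} sets up notation and Section~\ref{sec:one} treats the case of one reason.
Section~\ref{sec:rule} gives the local rule, Section~\ref{sec:threshold} the square root threshold
and Section~\ref{sec:bias} the application to bias. We count classifiers in
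Section~\ref{sec:count} and turn to circuits in Section~\ref{sec:compute}.
Section~\ref{sec:study} works through a classifier of high degree, and
Section~\ref{sec:conclusion} states what remains open.

\section{Classifiers, Reasons and Free Sets}
\label{sec:free}

We use the vocabulary of~\cite{DH}. A {\em classifier} \(\Delta\) is a Boolean function of \(n\)
{\em features.} An {\em instance} \(\alpha\) gives each feature a value, and \(\Delta(\alpha)\) is
the {\em decision} on \(\alpha\), which is {\em positive} if \(1\) and {\em negative} if \(0\).
The literals of \(\alpha\) are its {\em characteristics.} A {\em sufficient reason} for the
decision is a minimal set of these characteristics such that all instances having them receive
decision \(\Delta(\alpha)\).\footnote{Sufficient reasons were introduced as PI-explanations
in~\cite{SCD}. They are also known as abductive explanations~\cite{INM} and, in complexity theory,
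as minimal certificates.} The {\em complete reason} is the disjunction of the sufficient reasons.

\begin{definition}[\bf \(k\)-Reason Classifier]
For \(k\geq 1\), a classifier is \(k\)-reason iff each of its decisions, positive or negative,
has at most \(k\) sufficient reasons. We write \(L(n,k)\) for the binary logarithm of the number
of \(k\)-reason classifiers over \(n\) features.
\end{definition}

For a set of features \(F\), let \(\alpha^F\) be the result of flipping these features in
\(\alpha\), with \(\alpha^X\) short for \(\alpha^{\{X\}}\). The set
\(\cube(\alpha,F)=\{\alpha^G: G\subseteq F\}\) is a {\em cube} of dimension \(|F|\).
We write \(B(n,r)=\sum_{i\leq r}\binom{n}{i}\) for the number of instances within distance \(r\)
of a given one. It will be easier to work with the features that a reason leaves out.

\begin{definition}[\bf Free Set]
A set of features \(F\) is free for \(\Delta\) at \(\alpha\) iff \(\Delta\) is constant on
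\(\cube(\alpha,F)\).
\end{definition}

The characteristics of \(\alpha\) outside \(F\) guarantee the decision exactly when \(F\) is free.
Hence, sufficient reasons correspond one-to-one to {\em maximal} free sets. For Nora, the maximal
free sets are \(\{P\}\) and \(\{G\}\). Adding a feature that the classifier ignores does not change
the number of reasons, and fixing features cannot increase it.

\begin{proposition}\label{prop:restrict}
The restriction of a \(k\)-reason classifier to a cube is a \(k\)-reason classifier.
\end{proposition}
\begin{proof}
Let \(U\) be the features that vary in the cube. At an instance of the cube, the free sets of the
restriction are the free sets of \(\Delta\) that lie in \(U\). Each maximal one is therefore
\(F\cap U\) for some maximal free set \(F\) of \(\Delta\).
\end{proof}

A classifier with few reasons cannot make a single exception in a large cube.

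\begin{proposition}\label{prop:exception}
If \(\Delta\) is \(k\)-reason and \(\alpha\) is the only instance of \(\cube(\alpha,F)\) with
decision \(\Delta(\alpha)\), then \(|F|\leq k\).
\end{proposition}
\begin{proof}
Assume \(F\neq\emptyset\) and restrict \(\Delta\) to the cube. A set \(G\subseteq F\) is free at
\(\alpha^F\) iff \(G\neq F\). This gives \(|F|\) maximal free sets, so \(|F|\leq k\) by
Proposition~\ref{prop:restrict}.
\end{proof}

\section{Unique Reasons}
\label{sec:one}

We first identify the classifiers that can issue a ``because'' statement for every
decision.\footnote{A sole sufficient reason is called a {\em necessary reason} in~\cite{DH}.
We avoid this term since it has a different meaning in later work~\cite{DJ}.}
A {\em parity function} is the exclusive-or of some features and a constant.

\begin{thm}\label{thm:one}
A classifier is \(1\)-reason iff it is a parity function.
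\end{thm}
\begin{proof}
The only maximal free set of a parity function consists of the features it ignores.
Now let \(\Delta\) be \(1\)-reason. By Proposition~\ref{prop:exception}, every cube of dimension
two has an even number of positive instances. Hence, for each feature \(X\), the value
\(\Delta(\alpha)\oplus\Delta(\alpha^X)\) is unchanged when any feature of \(\alpha\) is flipped.
This value is then independent of \(\alpha\), so \(\Delta\) is a parity function.
\end{proof}

Any school whose policy is not a parity function must therefore have a possible applicant
like Nora, whose decision has more than one reason.

\section{A Local Rule}
\label{sec:rule}

The decision of a \(k\)-reason classifier on an instance can be inferred from its decisions on
nearby instances, using any \(2k^2+1\) features.

\begin{thm}\label{thm:rule}
Let \(\Delta\) be \(k\)-reason, \(\alpha\) be an instance and \(R\) be a set of \(2k^2+1\)
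features. Let \(c\) be the majority among the decisions \(\Delta(\alpha^X)\) for \(X\in R\).
Then \(\Delta(\alpha)=c\) iff there is a set \(F\subseteq R\) of size \(k+1\) such that
\(\Delta(\alpha^G)=c\) for every nonempty \(G\subseteq F\).
\end{thm}
\begin{proof}
Suppose \(\Delta(\alpha)=c\). Then \(\{X\}\) is free at \(\alpha\) for at least \(k^2+1\) features
\(X\in R\). Each of them lies in one of at most \(k\) maximal free sets, so some \(k+1\) of them
form a free set \(F\). Conversely, if \(F\) exists and \(\Delta(\alpha)\neq c\), then
\(\cube(\alpha,F)\) violates Proposition~\ref{prop:exception}.
\end{proof}

Call an instance a {\em disagreement} of two classifiers if they decide it differently.
The local rule implies that \(k\)-reason classifiers form an error-correcting code.

\begin{thm}\label{thm:distance}
Consider two distinct \(k\)-reason classifiers over the same features. Every instance is within
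distance \(2k^2\) of a disagreement, and at least a \(2^{-2k^2}\) fraction of the instances are
disagreements. In particular, \(L(n,k)\leq B(n,2k^2)\).
\end{thm}
\begin{proof}
By Theorem~\ref{thm:rule}, a cube that contains exactly one disagreement has dimension at most
\(2k^2\). If \(\alpha^F\) is a disagreement closest to \(\alpha\), then \(\cube(\alpha,F)\) is such
a cube. This proves the first claim. It follows that a \(k\)-reason classifier is determined by its
decisions within distance \(2k^2\) of a fixed instance, which bounds \(L(n,k)\).

Suppose there are \(D\) disagreements and start with the cube of all instances. While the current
cube has two or more disagreements, pick a feature on which they are not all equal and fix it to a
value taken by at most half of them. After at most \(\log_2 D\) steps, exactly one disagreement
remains. Hence, \(n-\log_2 D\leq 2k^2\).
\end{proof}

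Both classes take part in this argument. If we decide all instances with an odd number of true
features negatively, then each positive decision has one sufficient reason, however we decide the
other instances. A bound for one class alone thus implies no such theorem.

\section{The Square Root Threshold}
\label{sec:threshold}

Theorem~\ref{thm:distance} says nothing once \(k\) exceeds \(\sqrt{n/2}\). We next show that this
reflects a real change in what classifiers can do. A set of features is {\em odd} in an instance
if an odd number of them are true, and {\em even} otherwise. An instance is odd or even according
to the set of all features.

\begin{definition}[\bf Block Classifier]
Split \(mb\) features into \(m\) blocks of size \(b\), and let \(E\) be the set of instances in
which all blocks are even. A set \(Z\subseteq E\) is scattered iff any two of its members differ in
at least three blocks. The block classifier \(\Gamma_Z\) is positive on the odd instances and on
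\(E\setminus Z\), and negative elsewhere.
\end{definition}

\begin{proposition}\label{prop:block}
If \(Z\) is scattered, then \(\Gamma_Z\) is \((m+b-1)\)-reason.
\end{proposition}
\begin{proof}
A negative instance is even, so all its neighbors are positive and only the empty set is free.
Let \(\alpha\) be positive.

Suppose \(X\) and \(Y\) lie in different blocks. The two even instances of
\(\cube(\alpha,\{X,Y\})\) differ in the parities of these blocks, so one of them is outside \(E\)
and is negative. Hence, every free set lies in a single block.

For a block \(V\), call \(\cube(\alpha,V)\) its {\em line.} If some other block is odd in
\(\alpha\), then the line misses \(E\). The classifier is then the parity of all features on this
line, and \(V\) contains no nonempty free set. Otherwise, every instance of the line is odd or in
\(E\), and at most one is in \(Z\). If none is in \(Z\), then \(V\) is free. If \(\alpha^F\in Z\)
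with \(F\subseteq V\), then the maximal free subsets of \(V\) are the at most \(b\) sets
\(V\setminus\{X\}\) for \(X\in F\).

If \(\alpha\) is odd, it has an odd block, so at most one block contains nonempty free sets.
This gives at most \(b\) reasons. If \(\alpha\in E\setminus Z\), then at most one of its \(m\) lines
meets \(Z\), since members of \(Z\) on two different lines would differ in exactly two blocks.
This gives at most \((m-1)+b\) reasons.
\end{proof}

For a single instance \(\zeta\in E\), the classifiers \(\Gamma_\emptyset\) and
\(\Gamma_{\{\zeta\}}\) disagree only on \(\zeta\). Taking \(m+b=k+1\) with \(m\) and \(b\) as equal
as possible, we see that neither the distance nor the exponent \(2k^2\) in the first two claims of
Theorem~\ref{thm:distance} can be lowered below \(\lfloor (k+1)^2/4\rfloor\).

Scattered sets can be large enough to hold the truth table of any classifier.

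\begin{thm}\label{thm:extension}
Let \(n\geq 2\) and \(s=\lceil\sqrt n\rceil\). There is a map \(\alpha\mapsto\hat\alpha\), which
extends an instance over \(n\) features by at most \(5s\) parities of these features, with the
following property. For every classifier \(\Delta\) there is a \((2s+2)\)-reason classifier
\(\Gamma\) such that \(\Gamma(\hat\alpha)=\Delta(\alpha)\) for all \(\alpha\).

Conversely, if any map into instances over \(O(n)\) features has this property with \(k\) in place
of \(2s+2\), then \(k=\Omega(\sqrt n)\).
\end{thm}
\begin{proof}
Take \(m=s+2\) blocks of size \(b=s+1\). An even block is determined by its first \(s\) bits, which
we read as an element of the field \(\mathbb F_{2^s}\) in a fixed basis. A member of \(E\) is then
a vector \((u_1,\ldots,u_m)\) over this field. Since \(s\geq 2\), there are \(m\) distinct field
elements \(\lambda_1,\ldots,\lambda_m\). Let \(K\subseteq E\) be the generalized Reed--Solomon code
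\[
\sum_t u_t=0,\qquad \sum_t\lambda_t u_t=0.
\]
Any two vectors \((1,\lambda_t)\) are linearly independent. Hence \(K\) is scattered, and any
\(u_1,\ldots,u_s\) extend to a unique member of \(K\), by a map that is linear over \(\mathbb F_2\).

Pad \(\alpha\) with zeros to obtain the \(s^2\) bits of \(u_1,\ldots,u_s\), and let \(\hat\alpha\)
be the resulting member of \(K\). This adds \((s+2)(s+1)-n\leq 5s\) features since \(n>(s-1)^2\).
The set \(Z=\{\hat\alpha:\Delta(\alpha)=0\}\) is scattered, so \(\Gamma_Z\) is the required
classifier by Proposition~\ref{prop:block}.

For the converse, suppose the map uses \(n'=O(n)\) features. Distinct classifiers \(\Delta\) need
distinct classifiers \(\Gamma\), so \(2^n\leq L(n',k)\leq B(n',2k^2)\). This forces
\(k^2=\Omega(n)\).
\end{proof}

The reasons of \(\Gamma_Z\) are long: each includes all blocks but at most one. A list of
\(O(\sqrt n)\) reasons for every decision is thus no evidence that a classifier is simple.

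\section{Classifier Bias}
\label{sec:bias}

Suppose some features are {\em protected.} Following~\cite{DH}, a decision is {\em biased} if it
can be reversed by changing only protected features, and a classifier is biased if it makes some
biased decision. In general, a biased classifier may make only two biased decisions out of
\(2^n\), which an auditor is unlikely to encounter.\footnote{Yadav, Moshkovitz and
Chaudhuri~\cite{YMC} study how explanations help in such audits for linear classifiers and decision
trees. Here the auditor need not see any explanation. It suffices that their number is bounded.}
Few reasons rule this out when \(n\) is large.

\begin{thm}\label{thm:bias}
If a \(k\)-reason classifier is biased, then at least a \(2^{-2k^2}\) fraction of its decisions are
biased. For each \(k\geq2\), there is a biased \(k\)-reason classifier for which this fraction is
\(2^{-\lfloor k^2/4\rfloor}\).
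\end{thm}
\begin{proof}
A biased classifier \(\Delta\) depends on some protected feature \(Y\). Its restrictions
\(\Delta|Y\) and \(\Delta|\neg Y\) are distinct \(k\)-reason classifiers, and each of their
disagreements yields two biased decisions. Theorem~\ref{thm:distance} gives the first claim.

Now take \(m=\lfloor k/2\rfloor\), \(b=\lceil k/2\rceil\) and \(\zeta\in E\). Add one protected
feature \(Y\), and let \(\Delta|Y=\Gamma_{\{\zeta\}}\) and \(\Delta|\neg Y=\Gamma_\emptyset\).
Only the two extensions of \(\zeta\) receive biased decisions, which is a \(2^{-mb}\) fraction.
At these two instances \(Y\) is in no free set, so there are at most \(k-1\) reasons by
Proposition~\ref{prop:block}.

Consider an extension of \(\alpha\neq\zeta\). Every set that is free for \(\Gamma_{\{\zeta\}}\) at
\(\alpha\) is also free for \(\Gamma_\emptyset\). Hence, the maximal free sets that contain \(Y\)
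are \(F\cup\{Y\}\) for the at most \(k-1\) maximal free sets \(F\) of \(\Gamma_{\{\zeta\}}\).
A maximal free set without \(Y\) must be maximal for \(\Gamma_\emptyset\) and not free for
\(\Gamma_{\{\zeta\}}\). It is then a block whose line contains \(\zeta\), and there is at most one
such block.
\end{proof}

\section{Counting Classifiers}
\label{sec:count}

Theorem~\ref{thm:distance} describes a \(k\)-reason classifier using about \(n^{2k^2}\) bits, and
we saw that the radius behind this bound has the right order. Yet most of these bits are redundant
when \(n\) is large. In this section, hidden constants may depend on \(k\).

\begin{thm}\label{thm:count}
For every fixed \(k\geq1\) and all \(n\geq 2k\),
\[
(\lfloor n/k\rfloor-1)^k\;\leq\; L(n,k)\;\leq\; O\big(n^{2k}(\log n)^{2k^2+1}\big).
\]
\end{thm}

We prove the lower bound in Section~\ref{sec:forms} and the upper bound in
Sections~\ref{sec:solitary} and~\ref{sec:sketch}.

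\subsection{Embedding Polynomials}
\label{sec:forms}

Split the features into blocks \(V_1,\ldots,V_k\). A {\em form} \(T\) is an exclusive-or of
monomials, each of which is a product of one feature from every block. A form may have many
reasons, but we can remove most of them by changing it on instances that have odd blocks.

\begin{definition}[\bf Guarded Form]
Write \(k=2m+e\) with \(e\in\{0,1\}\). Let \(p=(p_1,\ldots,p_{2m})\) be the parities of the first
\(2m\) blocks. Let \(q\) be the parity of \(V_k\) if \(e=1\), and let \(q=0\) otherwise. Define
\[
h(p)=\bigoplus_{t\leq m}p_t\;\oplus\bigoplus_{m<s<t\leq 2m}p_sp_t .
\]
The guarded form \(\Delta_T\) equals \(T\) on instances with \(p=0\), and \(h(p)\oplus q\) on all
other instances.
\end{definition}

\begin{proposition}\label{prop:form}
Every guarded form is \(k\)-reason.
\end{proposition}
\begin{proof}
Fix an instance \(\alpha\) and let \(\mathbf e_t\) denote the \(t\)-th unit vector. We first show
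that \(\{X,Y\}\) is not free when \(X\in V_s\), \(Y\in V_t\) and \(s<t\).

Suppose \(t\leq 2m\). On \(\cube(\alpha,\{X,Y\})\), the value \(q\) is constant and \(p\) ranges
over a square in coordinates \(s\) and \(t\). The function \(h\) is not constant on any such square,
due to the monomial \(p_s\) if \(s\leq m\) and the monomial \(p_sp_t\) otherwise. This settles the
case where the square misses \(0\). If it contains \(0\), then the values of \(h\) on
\(\mathbf e_s\), \(\mathbf e_t\) and \(\mathbf e_s\oplus\mathbf e_t\) are \((1,1,0)\), \((1,0,1)\)
or \((0,0,1)\), so the decisions again differ. If \(t=2m+1\), then the cube contains an instance
with \(p\neq0\), and flipping \(Y\) reverses the decision on it.

Every free set thus lies in one block. Let \(d_X=T(\alpha)\oplus T(\alpha^X)\). Since \(T\) is
linear in each block,
\begin{equation}\label{eq:linear}
T(\alpha^G)=T(\alpha)\oplus\bigoplus_{X\in G}d_X\qquad\mbox{whenever \(G\) lies in one block.}
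\end{equation}

Suppose \(p=0\) at \(\alpha\), and let \(t\leq 2m\). Flipping an odd number of features in \(V_t\)
gives decision \(h(\mathbf e_t)\oplus q\). This equals \(T(\alpha)\) for exactly \(m\) values of
\(t\), and for the other values \(V_t\) contains no nonempty free set. For each of these \(m\)
blocks, (\ref{eq:linear}) shows that a subset is free iff \(d_X\) is constant on it, which gives at
most two maximal sets. If \(e=1\), a subset of \(V_k\) is free iff \(d_X=0\) on it, which gives one
more. The total is at most \(2m+e=k\).

Suppose \(p\neq0\) at \(\alpha\). If \(e=1\), then \(V_k\) contains no nonempty free set. Let
\(G\subseteq V_t\) with \(t\leq2m\). If \(|G|\) is even, flipping \(G\) preserves \(p\), \(q\) and
the decision. If \(|G|\) is odd, the new decision is given by~(\ref{eq:linear}) when
\(p=\mathbf e_t\), and does not depend on \(G\) otherwise. Either way, a subset of \(V_t\) is free
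as soon as its singletons are free. Each block then gives at most one maximal set, and the total is
again at most \(k\).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
Use blocks of size at least \(\lfloor n/k\rfloor\) and reserve one feature in each. There are at
least \((\lfloor n/k\rfloor-1)^k\) monomials that avoid the reserved features, and each set of them
gives a different function \(T\). The reserved features can always be set so that \(p=0\).
Hence, different functions \(T\) give different classifiers \(\Delta_T\).
\end{proof}

\subsection{Solitary Features}
\label{sec:solitary}

The disagreements of \(\Gamma_\emptyset\) and \(\Gamma_{\{\zeta\}}\) share about \(k^2/4\)
characteristics. We will show that so many shared characteristics are possible only if most of them
involve features that the reasons often single out, and that such features are rare.

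\begin{definition}[\bf Solitary and Special Features]
Two features are alike for \(\Delta\) at \(\alpha\) iff they appear in the same sufficient reasons
for decision \(\Delta(\alpha)\). A feature is solitary at \(\alpha\) iff no other feature is alike
to it. A feature is special for \(\Delta\) iff it is solitary at a fraction at least
\[
\epsilon=\frac{2^{-2k^2}}{4k(2k+1)}
\]
of the instances. Otherwise, it is ordinary.
\end{definition}

\begin{proposition}\label{prop:special}
A \(k\)-reason classifier has at most \(C=2^k/\epsilon\) special features.
\end{proposition}
\begin{proof}
At each instance, the features fall into at most \(2^k\) classes of alike features, so at most
\(2^k\) are solitary. The claim follows by averaging over instances.
\end{proof}

For ordinary features, the bound \(2k^2\) improves to \(2k\). The key point is that being ordinary
is a property of each classifier on its own, not of the pair.

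\begin{proposition}\label{prop:ordinary}
Let \(\Delta\) and \(\Delta'\) be distinct \(k\)-reason classifiers over the same features. Let
\(P\) be a set of features that are ordinary for both. If all disagreements have the same values on
\(P\), then \(|P|\leq 2k\).
\end{proposition}
\begin{proof}
Suppose not. By passing to a subset, assume \(|P|=2k+1\).

Let \(\alpha\) be a disagreement. For \(X\in P\), instance \(\alpha^X\) is not a disagreement, so
\(\{X\}\) is free at \(\alpha\) for one of the two classifiers. Together they have at most \(2k\)
maximal free sets at \(\alpha\). Hence, some pair \(\{X,Y\}\subseteq P\) is free for one of them,
say \(\Delta\). Let \(\beta=\alpha^{\{X,Y\}}\). From now on, ``free'' and ``alike'' refer to
\(\beta\). We have three facts.
\begin{enumerate}
\item[(a)] The set \(\{X,Y\}\) is free for \(\Delta\). It is not free for \(\Delta'\), since
\(\Delta'(\beta)=\Delta(\beta)=\Delta(\alpha)\neq\Delta'(\alpha)\).
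\item[(b)] A set \(F\) that omits \(X\) or omits \(Y\) is free for \(\Delta\) iff it is free for
\(\Delta'\). Indeed, every instance of \(\cube(\beta,F)\) differs from \(\alpha\) on \(P\), so it
is not a disagreement.
\item[(c)] For either classifier, replacing a feature of a set by an alike feature does not affect
whether the set is free, since alike features belong to the same maximal free sets.
\end{enumerate}

We claim that at \(\beta\), feature \(X\) is solitary for \(\Delta'\) or feature \(Y\) is solitary
for \(\Delta\). Otherwise, some \(X'\neq X\) is alike to \(X\) for \(\Delta'\), and some
\(Y'\neq Y\) is alike to \(Y\) for \(\Delta\). We start from~(a) and apply (c) and (b) in turn.
\begin{itemize}
\item The set \(\{X',Y\}\) is not free for \(\Delta'\). It omits \(X\), so it is not free for
\(\Delta\). This implies \(X'\neq Y\), as \(\{Y\}\) is free for \(\Delta\).
\item The set \(\{X',Y'\}\) is then not free for \(\Delta\). It omits \(Y\), so it is not free for
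\(\Delta'\).
\item The set \(\{X,Y'\}\) is then not free for \(\Delta'\). It omits \(Y\), so it is not free for
\(\Delta\).
\end{itemize}
By (c), the set \(\{X,Y\}\) is not free for \(\Delta\). This contradicts (a) and proves the claim.

For every disagreement \(\alpha\), we can therefore choose one of the two classifiers and an
ordered pair \((X,Y)\) of distinct features in \(P\), such that \(X\) is solitary for that
classifier at \(\alpha^{\{X,Y\}}\). There are \(4k(2k+1)\) choices. Each works for less than an
\(\epsilon\) fraction of all instances \(\alpha\), since \(X\) is ordinary. The fraction of
disagreements is then less than \(2^{-2k^2}\), contradicting Theorem~\ref{thm:distance}.
\end{proof}

\subsection{Sketching a Classifier}
\label{sec:sketch}

We will apply Proposition~\ref{prop:ordinary} to restrictions of a classifier. Different
restrictions have different special features, so we need to track them.

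Order the features and refer to them by their positions \(1,\ldots,n\). Identify an instance with
the set of positions that it makes true. For a set \(S=\{s_1>\cdots>s_j\}\) and a {\em stage}
\(l\in\{1,\ldots,j\}\), let
\[
S_l=\{s_1,\ldots,s_l\},\qquad U_l=S_l\cup\{1,\ldots,s_l-1\}.
\]
Note that \(U_1\supseteq\cdots\supseteq U_j\supseteq S\), and put \(S_0=\emptyset\). Let
\(\Delta_l\) be the classifier over \(U_l\) obtained from \(\Delta\) by making all other features
false. It depends on \(S\) only through \(S_l\), and it is \(k\)-reason by
Proposition~\ref{prop:restrict}.

\begin{definition}[\bf Sketch]
Position \(s_i\) is pending at stage \(l\geq i\) iff it is ordinary for each of
\(\Delta_i,\ldots,\Delta_l\). The set \(S\) is critical iff \(|S|\leq2k^2\) and at most \(2k\)
positions are pending at each stage. The empty set is critical and has no pending positions.
The sketch of \(\Delta\) lists each critical set \(S\), the decision \(\Delta(S)\), and the
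positions pending at the last stage of \(S\).
\end{definition}

\begin{proposition}\label{prop:sketch}
Two \(k\)-reason classifiers with the same sketch under the same order are equal.
\end{proposition}
\begin{proof}
Suppose \(\Delta\neq\Delta'\) have the same sketch, and hence the same critical sets. Let \(S\) be
the disagreement that minimizes \(\sum_{s\in S}2^s\). It is not critical, since the sketch lists
the decisions on critical sets. Let \(l\geq1\) be the first stage for which \(S_l\) is not critical.

Classifiers \(\Delta_l\) and \(\Delta'_l\) disagree on \(S\). A subset of \(U_l\) that omits a
member of \(S_l\) has a smaller sum than \(S\), so all their disagreements contain \(S_l\). These
disagreements form at most a \(2^{-l}\) fraction of the instances over \(U_l\), so \(l\leq2k^2\) by
Theorem~\ref{thm:distance}.

Since \(S_{l-1}\) is critical and \(S_l\) is not, each of the two classifiers must then have more
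than \(2k\) positions pending at stage \(l\). Let \(P\) consist of \(s_l\) and the positions that
the sketch lists for \(S_{l-1}\). This set has size at most \(2k+1\) and contains every position
pending at stage \(l\). Hence \(|P|=2k+1\), and all of \(P\) is pending at stage \(l\) for both
classifiers. The features in \(P\) are then ordinary for \(\Delta_l\) and \(\Delta'_l\), and true
in all their disagreements. This contradicts Proposition~\ref{prop:ordinary}.
\end{proof}

A large critical set needs many of its features to turn out special. This is unlikely if the order
is random.

\begin{proposition}\label{prop:order}
Under a uniformly random order of its features, a \(k\)-reason classifier has
\(O(n^{2k}(\log n)^{2k^2})\) critical sets in expectation.
\end{proposition}
\begin{proof}
Fix a set of positions \(S=\{s_1>\cdots>s_j\}\) with \(1\leq j\leq2k^2\). A {\em schedule}
\(\phi\) assigns to each \(i\leq j\) a value \(\phi(i)\in\{i,\ldots,j\}\cup\{\infty\}\), such that
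\[
a_l=|\{i\leq l:\phi(i)>l\}|\;\leq\;2k\qquad\mbox{for all } l\leq j.
\]
There are at most \((j+1)!\) schedules. Say that \(\phi\) {\em holds} if the feature at position
\(s_i\) is special for \(\Delta_{\phi(i)}\) whenever \(\phi(i)\) is finite. If \(S\) is critical,
then some schedule holds: let \(\phi(i)\) be the first stage \(l\geq i\) at which \(s_i\) is
special, or \(\infty\) if there is none. The number of positions pending at stage \(l\) is then
\(a_l\).

Fix a schedule \(\phi\) and reveal the random order in rounds \(l=1,\ldots,j\). In round \(l\),
first reveal the features at all remaining positions outside \(U_l\). We now know which features
are made false in \(\Delta_l\), so we know its at most \(C\) special features
(Proposition~\ref{prop:special}). Next reveal, one at a time, the features at the positions \(s_i\)
with \(\phi(i)=l\). Positions \(1,\ldots,s_l-1\) are still hidden, so each of these features is
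uniform among at least \(s_l\) candidates. It is therefore special with conditional probability at
most \(C/s_l\).

Exactly \(1+a_{l-1}-a_l\) indices \(i\) have \(\phi(i)=l\), where \(a_0=0\). With \(s_{j+1}=1\), the
probability that \(\phi\) holds is thus at most
\[
C^j\prod_{l=1}^j s_l^{-(1+a_{l-1}-a_l)}
\;=\;\frac{C^j}{s_1\cdots s_j}\prod_{l=1}^j\Big(\frac{s_l}{s_{l+1}}\Big)^{a_l}
\;\leq\;\frac{C^j\,n^{2k}}{s_1\cdots s_j}.
\]
The last step uses \(a_l\leq2k\), and that the ratios \(s_l/s_{l+1}\) are at least \(1\) and have
product \(s_1\leq n\). The sum of \(1/(s_1\cdots s_j)\) over all sets of size \(j\) is at most
\((1+\ln n)^j\). The expected number of critical sets is therefore at most
\[
n^{2k}\sum_{j=0}^{2k^2}(j+1)!\,C^j(1+\ln n)^j. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
By Proposition~\ref{prop:order}, every \(k\)-reason classifier has an order under which its sketch
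has \(O(n^{2k}(\log n)^{2k^2})\) entries. The order takes \(O(n\log n)\) bits and each entry takes
\(O(\log n)\) bits. Together they determine the classifier by Proposition~\ref{prop:sketch}.
\end{proof}

The count also tells us how many decisions one must see to identify a classifier.

\begin{thm}\label{thm:identify}
Fix \(k\) and let \(\Delta\) be \(k\)-reason. With probability at least \(1-2^{-n}\), its decisions
on \(O(n^{2k}(\log n)^{2k^2+1})\) uniformly random instances distinguish it from every other
\(k\)-reason classifier. A deterministic procedure that identifies all \(k\)-reason classifiers by
querying decisions needs \(\Omega(n^k)\) queries in the worst case.
\end{thm}
\begin{proof}
Let \(L=L(n,k)\) and draw at least \(2^{2k^2}(L+n)\) instances independently. By
Theorem~\ref{thm:distance}, another given \(k\)-reason classifier agrees with \(\Delta\) on all of
them with probability at most \(\exp(-L-n)\). There are fewer than \(2^L\) such classifiers.
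For the second claim, each query returns one bit, so at least \(L\) queries are needed.
Both claims now follow from Theorem~\ref{thm:count}.
\end{proof}

\section{Computing Decisions and Reasons}
\label{sec:compute}

The algorithms in~\cite{DH} start from a classifier compiled into a Decision-DNNF circuit. We next
show that, for fixed \(k\), the decisions and complete reasons of a \(k\)-reason classifier are
easy to compute even though such a compilation may be infeasible.

\subsection{Computing Decisions}

We use the moving ball of~\cite{GNSTW}, with Theorem~\ref{thm:rule} in place of their majority
vote.

\begin{thm}\label{thm:circuit}
A \(k\)-reason classifier has a Boolean circuit of size \((2k)^{O(k)}\cdot n\cdot B(n,2k^2)\).
The circuit can be built from its decisions on the instances with at most \(2k^2\) true features.
\end{thm}
\begin{proof}
Let the features be \(X_1,\ldots,X_n\). For input \(\alpha\), let \(\alpha_t\) agree with \(\alpha\)
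on the first \(t\) features and be false elsewhere. Table \(t\) holds the decisions
\(\Delta(\alpha_t^F)\) for all \(|F|\leq2k^2\). Table \(0\) consists of the given constants, and
table \(n\) contains \(\Delta(\alpha)\).

If \(X_t\) is false, table \(t\) equals table \(t-1\). Otherwise, its entry for \(F\) is
\(\Delta(\alpha_{t-1}^R)\), where \(R\) is the symmetric difference of \(F\) and \(\{X_t\}\). This
is an entry of table \(t-1\) unless \(|R|=2k^2+1\). In that case, table \(t-1\) holds the decisions
on all other instances of \(\cube(\alpha_{t-1},R)\). Theorem~\ref{thm:rule} then yields the missing
decision using \((2k)^{O(k)}\) gates.
\end{proof}

\subsection{Computing Complete Reasons}

A complete reason can be obtained from \(B(n,k)\) evaluations of the classifier, regardless of how
the classifier is represented.

\begin{proposition}\label{prop:reason}
Let \(\Delta\) be \(k\)-reason. For each set \(G\) with \(|G|\leq k\) and
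\(\Delta(\alpha^G)\neq\Delta(\alpha)\), form the disjunction of the characteristics of \(\alpha\)
on \(G\). The conjunction of these clauses is equivalent to the complete reason for decision
\(\Delta(\alpha)\).
\end{proposition}
\begin{proof}
Instance \(\alpha^F\) satisfies the complete reason iff \(F\) is free at \(\alpha\), and it violates
the clause for \(G\) iff \(G\subseteq F\). If \(F\) is free, no clause is violated. Otherwise, take
a minimal \(G\subseteq F\) with \(\Delta(\alpha^G)\neq\Delta(\alpha)\). Then \(\alpha^G\) is the
only instance of \(\cube(\alpha,G)\) with its decision. Hence \(|G|\leq k\) by
Proposition~\ref{prop:exception}, and the clause for \(G\) is violated.
\end{proof}

This CNF uses only literals of \(\alpha\), so it is monotone in the sense of~\cite{DH}. The tests
given there for necessary characteristics, ``because'' statements and decision bias apply to it.

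\subsection{Limits of Compilation}

A {\em DNNF circuit} is built from literals and constants using or-gates, and and-gates whose inputs
share no features. These circuits include Decision-DNNFs and OBDDs. By Theorem~\ref{thm:one}, one
reason per decision guarantees an OBDD of linear size. Two reasons give no such guarantee.

A {\em balanced rectangle} is a set of instances \(A_1\times A_2\), where the features are split
into two sides of size at least \(n/3\) and \(A_i\) is a set of assignments to side \(i\). Bova,
Capelli, Mengel and Slivovsky~\cite{BCMS} proved that the positive instances of a DNNF circuit of
size \(s\) are a union of \(O(s)\) balanced rectangles, each with its own split. We combine this
with the standard rectangle bound for bilinear forms; see, e.g.,~\cite{BRS}.

\begin{thm}\label{thm:dnnf}
For every large even \(n\), there is a \(2\)-reason classifier \(\Delta\) over \(n\) features such
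that both \(\Delta\) and \(\neg\Delta\) need DNNF circuits of size \(2^{\Omega(n)}\).
\end{thm}
\begin{proof}
Let \(n=2w\) and \(t=\lceil w/3\rceil\). A \(t\times t\) matrix over \(\mathbb F_2\) of rank at most
\(r\) is the product of a \(t\times r\) and an \(r\times t\) matrix. A random one therefore has rank
at most \(t/3\) with probability at most \(2^{-t^2/3}\). A \(w\times w\) matrix has at most \(4^w\)
submatrices. For large \(w\), there is thus a \(w\times w\) matrix \(M\) all of whose \(t\times t\)
submatrices have rank above \(w/9\). Take two blocks \(x\) and \(y\) of size \(w\), the form
\(T=x^{\top}My\) and the guarded form \(\Delta=\Delta_T\). It is \(2\)-reason by
Proposition~\ref{prop:form}.

Let \(E\) be the \(2^{n-2}\) instances in which both blocks are even, so \(\Delta=T\) on \(E\).
Since \(M\) has rank above \(2\), the bilinear form \(T\) is not zero on \(E\). It therefore takes
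each value on at least \(2^{n-4}\) members of \(E\).

Consider a balanced rectangle on which \(\Delta\) is constant. Its smaller side has between
\(2w/3\) and \(w\) features. This side has at least \(t\) features from one block, and the other
side then has at least \(t\) features from the other block. Writing \(u\) and \(v\) for the two
sides, we get \(T=T_1(u)\oplus T_2(v)\oplus u^{\top}Nv\), where \(N\) has rank above \(w/9\).

The intersection of the rectangle with \(E\) splits into at most four rectangles
\(A_1\times A_2\), according to the parities of the two blocks on the first side. Since \(T\) is
constant on each, \((u\oplus u')^{\top}N(v\oplus v')=0\) for all \(u,u'\in A_1\) and
\(v,v'\in A_2\). The codimensions of the affine hulls of \(A_1\) and \(A_2\) must then add up to at
least the rank of \(N\), so \(|A_1\times A_2|\leq2^{n-w/9}\). Covering either class thus takes at
least \(2^{w/9-6}\) balanced rectangles.
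\end{proof}

\section{A Classifier of High Degree}
\label{sec:study}

Polynomials of low degree over \(\mathbb F_2\) are also far apart and determined by Hamming balls.
Given Theorem~\ref{thm:one}, one may suspect that our bounds hold simply because few reasons force
low degree. The following classifier shows otherwise.

For features \(X_1,\ldots,X_n\), let \(y_i=X_1\oplus\cdots\oplus X_i\) and let \(\sigma\) be the
integer \(y_1+\cdots+y_{n-1}\). Classifier \(\Delta\) is positive iff \(y_n=1\) or \(\sigma\) is
divisible by \(3\).

\begin{proposition}
This classifier is \(3\)-reason and has degree at least \(n-2\) over \(\mathbb F_2\).
\end{proposition}
\begin{proof}
A negative instance has \(y_n=0\), so all its neighbors are positive and it has one reason. Consider
a positive instance and let \(c_i=\sum_{l<i}(1-2y_l)\). Flipping the features with indices
\(i_1<i_2<\cdots\) changes \(\sigma\) by
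\[
(c_{i_2}-c_{i_1})+(c_{i_4}-c_{i_3})+\cdots,
\]
where an unpaired last index \(i\) contributes \(c_n-c_i\).

If \(y_n=0\), only flips of an even number of features can change the decision. A set is then free
iff \(c_i\) is constant modulo \(3\) on it, which gives at most three reasons. If \(y_n=1\), only
flips of an odd number of features can change the decision. A set is then free iff
\(c_i\equiv\sigma+c_n\pmod 3\) on it, which gives one reason.

The change of variables from \(X\) to \(y\) is linear and invertible, so it preserves degree. After
setting \(y_n=0\), the coefficient of each monomial of degree \(d\geq1\) is the parity of
\(\sum_{3\mid j}\binom{d}{j}=(2^d+2\cos(d\pi/3))/3\). This number is odd when \(3\nmid d\), which
holds for \(d=n-1\) or \(d=n-2\).
\end{proof}

Theorem~\ref{thm:bias} applies to this classifier, as it does to every \(3\)-reason classifier, with
a bound that is independent of \(n\). A bound based on degree would be exponentially small.

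\section{Conclusion}
\label{sec:conclusion}

We studied classifiers that have at most \(k\) sufficient reasons for each decision. For fixed
\(k\), they have small circuits, cannot confine bias to a vanishing fraction of instances, and are
identified by \(n^{\Theta(k)}\) decisions. This holds even though they may have high degree and no
small DNNF circuits. With order \(\sqrt n\) reasons per decision, and not with fewer, they can embed
every classifier using a linear number of features.

Three gaps remain. The exponent of \(L(n,k)\) lies between \(k\) and \(2k\), and we expect \(k\) to
be correct, as it is for \(k=1\). The best constant in front of \(k^2\) in
Theorems~\ref{thm:distance} and~\ref{thm:bias} lies between \(1/4\) and \(2\). Finally, our sketches
and Theorem~\ref{thm:identify} are information-theoretic. We do not know whether the circuits of
Theorem~\ref{thm:circuit} can be reduced to size \(n^{O(k)}\) for fixed \(k\).

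\end{document}
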